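# Finite-size limits of synchrony suppression by vanishing feedback in deterministic oscillator ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback can desynchronize $N$ oscillators by a stimulation that decays, together with the mean field, to the level $N^{-1/2}$ of finite-size fluctuations. We ask whether either quantity can be brought below this level.

The stimulation can. For attractively coupled Kuramoto ensembles of known size with distinct positive frequencies, there is a feedback with one real input and one exactly measured real output that switches off after a finite time and leaves a mean-square mean field of at most $1/N$. The phase shift of the stimulation is unknown, and the other parameters are only known to lie in a compact set. Under sufficiently small perturbations, with a tolerance depending on $N$, an arbitrarily weak stimulation suffices after a transient.

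The two quantities together cannot, up to logarithms. Consider noise-free limit-cycle oscillators from a smooth family labeled by frequency, whose first harmonics enter the mean field. Let their frequencies be equidistant and span less than an octave. For every initial state and every stimulation that keep the units in a fixed compact part of their basins, the mean squares of the mean field and of the stimulation add up to at least $c/(N\ln^4N)$.

> **The mean field of a desynchronized population is not zero, because finitely many rhythms do not cancel exactly. A feedback loop passes this remainder back to the population, so a "vanishing" stimulation does not quite vanish. The remainder is usually treated as noise. In a deterministic ensemble, however, it is predictable, and a better controller might ignore it or even remove it. We show for the Kuramoto model that it can be ignored. We also show, for a broad class of oscillators with well-spread frequencies, that vanishing stimulation cannot reduce it by more than a logarithmic factor unless it disrupts the individual oscillations.**

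## I. Introduction

Coupled self-sustained oscillators often develop a collective rhythm. Its suppression has been widely studied as a model for deep brain stimulation, where the intervention should be weak and the units should keep oscillating. Mean-field feedback meets both demands, since the stimulation decays along with the rhythm [2,3].

Montaseri, Yazdanpanah, Pikovsky, and Rosenblum [1] made such a feedback adaptive, so that it copes with an unknown and drifting phase shift of the stimulation. Pulsatile [4] and event-triggered [5] schemes followed. In Ref. [1] the stimulation decays only to a noise level. The adaptation has to be cut off at an amplitude of order at least $N^{-1/2}$, although the simulated ensembles contain no noise.

The level $N^{-1/2}$ comes from statistical theories of finite-size fluctuations [6–9], which describe typical motions. The closest rigorous result known to us is due to Ha and Ryoo [10]. They used the divergence of the Kuramoto flow to show that the region where the order parameter is below $N^{-1/2}$ is unstable. Neither approach limits a controller, because feedback can hold a system on an unstable and atypical motion [11].

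Here we treat all motions. First, we show that a finite Kuramoto ensemble with distinct positive frequencies can be placed on a desynchronized motion that needs no stimulation in the absence of perturbations, however strong the coupling. Second, we bound the mean field and the stimulation jointly from below, for unquenched noise-free limit-cycle oscillators with well-spread frequencies. To our knowledge, no earlier bound of this order covers every trajectory, even for the Kuramoto model without stimulation. Where both results apply, they agree up to a power of $\ln N$.

Section II formulates the problem and the results. The controller is constructed in Section III, and the lower bound is proved in Section IV. Section V applies the bounds to Kuramoto and Stuart–Landau oscillators, and Section VI concludes. Two lemmas are proved in the Appendices.

## II. The finite-size level as a control problem

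Consider $N\ge2$ units, with states $x_j$ in $\mathbb R^d$ or on a circle:
$$\dot x_j=F(x_j,\omega_j)+G(x_j,\omega_j)h,\qquad h=(X,\;u\cos\beta,\;u\sin\beta),\qquad X=\frac1N\sum_jf(x_j).\tag{1}$$
The mean field $X$ may be a vector. Its constant reference level is subtracted from $f$ and absorbed into $F$, and the coupling strength is contained in the matrix $G$. As in Ref. [1], $u$ is a real stimulation and $\beta$ is its phase shift.

We write $\langle g\rangle=\limsup_{t\to\infty}t^{-1}\int_0^tg$. The *residual* and the *stimulation power* are
$$R=\langle|X|^2\rangle,\qquad P=\langle u^2\rangle.$$

For the construction we take the Kuramoto ensemble, in which $X=(\operatorname{Re}Z,\operatorname{Im}Z)$, and allow disturbances $d_j(t)$:
$$\dot\theta_j=\omega_j+\operatorname{Im}\big[(KZ+e^{i\beta}u)e^{-i\theta_j}\big]+d_j,\qquad Z=\frac1N\sum_je^{i\theta_j}.\tag{2}$$
The controller receives only the signal $m=\operatorname{Re}Z+b+n(t)$ used in Ref. [1], with offset $b$ and measurement error $n$. A *feedback* is a rule that determines $u(t)$ from the past of $m$. We call the parameters $p=(K,\omega_1,\dots,\omega_N,b)$ *admissible* if $K>0$ and $0<\omega_1<\dots<\omega_N$.

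**Theorem 1.** *Fix $N$ and a compact set $\Pi$ of admissible parameters. In each of the following statements, one feedback serves all $p\in\Pi$, all $\beta(0)$, and all initial phases.*

*(i) If $\dot\beta=d_j=n=0$, there is a feedback for which $u=0$ after a finite time and $R\le1/N$.*

*(ii) For every $\varepsilon>0$ there are $\eta>0$, $t_0$, and a feedback such that $|u(t)|\le\varepsilon$ for $t\ge t_0$ and $R\le1/N+\varepsilon$, whenever $|\dot\beta|,|d_j|,|n|\le\eta$.*

For the lower bound we return to the noise-free Eq. (1) and make three assumptions.

**(a) Units.** The functions $F,G,f$ are smooth, and $\omega$ ranges over $[\omega_-,\omega_+]$ with $0<\omega_-<\omega_+<2\omega_-$. The equation $\dot x=F(x,\omega)$ has an exponentially stable limit cycle $\gamma(\theta,\omega)$, smooth in both arguments, on which $\dot\theta=\omega$. For every $\omega$, the first component of $f(\gamma(\theta,\omega))$ has a nonzero first harmonic in $\theta$.

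**(b) Frequencies.** Let $\delta=\kappa/N$, with $\kappa\in(0,1]$ fixed. Every interval of length $\delta$ contains at most $M$ of the $\omega_j$. At least $N/2$ of them are *isolated*, that is, at distance at least $\delta$ from all the others.

**(c) No quenching.** After a transient, all pairs $(x_j,\omega_j)$ stay in a fixed compact subset $\mathcal B$ of the set $\{(x,\omega):x\text{ lies in the basin of }\gamma(\cdot,\omega)\}$.

Equidistant frequencies filling $[\omega_-,\omega_+]$ satisfy (b) with $M=1$. For phase oscillators, (c) holds automatically. Under (c), each unit has an asymptotic phase $\theta_j$, and we put $Z_k=N^{-1}\sum_je^{ik\theta_j}$.

**Theorem 2.** *Assume (a) and (b). For any measurable $\beta(t)$, any locally square-integrable $u(t)$, and any solution of Eq. (1) satisfying (c),*
$$R+P\ \ge\ \frac{c}{N(M\ln N)^4}.\tag{3}$$
*Moreover, for every integer $k\ne0$,*
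$$\langle|Z_k|^2\rangle\le C_kM^2\ln^4N\,\big(N^{-1}+R+P\big).\tag{4}$$
*The constants $c,C_k>0$ depend only on $F,G,f,\omega_\pm,\kappa,\mathcal B$, and, for $C_k$, on $k$.*

Since $u$ is arbitrary, (3) also covers controllers that know the state of every unit. Inequality (4) shows that a small mean field obtained by weak stimulation cannot conceal clusters.

Some assumptions of types (b) and (c) are necessary. Antiphase pairs of identical Kuramoto oscillators have $R=P=0$ [10], and so do Stuart–Landau units resting at the origin.

## III. Designing an exactly vanishing stimulation

In the variables $\vartheta_j=\theta_j-\beta$, the unperturbed Eq. (2) becomes
$$\dot\vartheta=\mathcal F(\vartheta)+u\,\mathcal G(\vartheta),\qquad \mathcal F_j=\omega_j+\frac KN\sum_l\sin(\vartheta_l-\vartheta_j),\qquad\mathcal G_j=-\sin\vartheta_j.\tag{5}$$
A drift of $\beta$ merely adds $-\dot\beta$ to the disturbances.

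### A. The target motion

We use a known compactness principle (cf. Ref. [14]).

**Lemma 1.** *Let $\Phi$ be a continuous map of a compact metric space into itself, and let $q$ be a continuous function. Suppose that for every $k$ some point satisfies $\sum_{i<k}q(\Phi^ix)\le0$. Then one point satisfies this for all $k$.*

*Proof.* Otherwise every point has a positive partial sum. By compactness, there are $k_0$ and $c>0$ such that every point has a partial sum at least $c$ with at most $k_0$ terms. Concatenating these blocks shows that the sums tend to $+\infty$ uniformly, contrary to the hypothesis. ∎

**Lemma 2.** *For every bounded input $u=w$ of period one, Eq. (5) has a solution with $R\le1/N+\sup|w|/K$.*

*Proof.* As in Ref. [10], we compute the divergence:
$$\operatorname{div}(\mathcal F+w\mathcal G)=K-KN|Z|^2-w\sum_j\cos\vartheta_j\le KN\Big(\frac1N+\frac{\sup|w|}K-|Z|^2\Big).$$
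The time-$k$ map is a diffeomorphism of the torus, so its Jacobian is at least one somewhere. Along that solution, the divergence has a nonnegative integral over $[0,k]$. Now apply Lemma 1 to the time-one map, with $q=\int_0^1|Z|^2dt-1/N-\sup|w|/K$. ∎

The next lemma, proved in Appendix A, allows us to reach and hold this motion.

**Lemma 3.** *(i) For admissible $p$, the states reachable from any given state by piecewise constant inputs are dense in the torus.*

*(ii) There are smooth inputs $w$ on $[0,1]$, with arbitrarily small supremum, that have two properties. The unperturbed record $m|_{[0,1]}$ determines the data $\xi=(p,\beta,\vartheta(0))$ among all data with admissible $p$. For all such data, the linearization of Eq. (5) along the solution is controllable on $[0,1]$.*

### B. The controller

We prove Theorem 1(ii), assuming $\varepsilon\le1$. Take $w$ from Lemma 3 with $\sup|w|\le\frac\varepsilon2\min(1,K)$ for all $p\in\Pi$, and extend it periodically. Let $\Phi_p$ be its time-one map, and let $\vartheta_p^*(t)$ be the solution from Lemma 2. The controller consists of three blocks and involves a small number $\sigma>0$, fixed below.

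*The first block estimates the data.* It applies $w$ for one time unit. The map from $\xi$ to the unperturbed record is continuous and injective on the compact set $\Xi=\Pi\times\mathbb T^{N+1}$, so its inverse is uniformly continuous. Perturbations change the record by $O(\eta)$. Hence, for small $\eta$, the best fit over a fine finite net in $\Xi$ recovers the data at the start of the interval to any prescribed accuracy.

*The second block steers.* For each $\xi_0\in\Xi$, with parameters $p_0$, Lemma 3(i) gives an input that begins with $w$ and ends with the state closer than $\sigma$ to $\vartheta^*_{p_0}(0)$. By continuity there is a radius $\varrho(\xi_0)\in(0,\sigma/2]$ such that the same input achieves this for all data within $2\varrho(\xi_0)$ of $\xi_0$, provided $\eta\le\varrho(\xi_0)$.

Cover $\Xi$ by finitely many balls with these radii. Take $\eta$ and the estimation error smaller than all the radii. At $t=1$ the controller selects a ball containing its estimate and completes the corresponding input. This takes a bounded time $t_0$. Afterwards $|p-p_0|\le\sigma$, and the state is within $\sigma$ of the target's starting point.

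*The third block holds the state near the target*, in the spirit of Ref. [11]. Fix $\varepsilon_1\in(0,\varepsilon/2]$. Controllability of the linearization, the implicit function theorem, and compactness give an $r>0$ with the following property:

(∗) If $p_0\in\Pi$ and $\operatorname{dist}(\vartheta,\vartheta')\le r$, then some input $w+v$ with $|v|\le\varepsilon_1$ takes $\vartheta$ to $\Phi_{p_0}(\vartheta')$ in unit time, in the unperturbed system with parameters $p_0$.

The block works in cycles of length two. In the first half it applies $w$ and estimates the phases at the start of the cycle. Call the unperturbed solution that starts from this estimate, with parameters $p_0$, the *model*. In the second half the block uses (∗) to put the model exactly on the target.

By Gronwall's inequality, the true state stays within $C_0\sigma$ of the model throughout the cycle, where $C_0\ge1$ depends only on $N$ and $\Pi$. Suppose that a cycle begins within $C_0\sigma$ of the target. At mid-cycle the model is then $O(\sigma)$ from the target, so (∗) applies if $\sigma$ is small compared with $r$. The cycle therefore also ends within $C_0\sigma$ of the target, and induction continues.

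At all times the tracking error is $O(\sigma+\varepsilon_1)$, with a constant depending only on $N$ and $\Pi$. Choose $\varepsilon_1$ and then $\sigma$ so that this error changes $|Z|^2$ by at most $\varepsilon/2$, and choose $\eta$ last. Then $|u|\le\varepsilon$ after the steering, and $R\le1/N+\varepsilon$.

For part (i), the first block finds $\xi$ exactly. Let $\vartheta^*$ be the initial point given by Lemma 2 for the zero input. Steer to within $r$ of $\Phi_p^{-1}(\vartheta^*)$, use (∗) to land on $\vartheta^*$, and switch off. This proves Theorem 1. ∎

## IV. Analysis of the residual mean field

Neighboring frequencies are resolved only over times of order $N$. During such a time, a forcing of size $N^{-1/2}$ can completely change the motion of a resonant unit, so perturbation theory for individual units fails. We use instead the fact that a common forcing cannot be resonant with many units at once. Below, $c$ and $C$ denote positive constants with the dependence stated in Theorem 2.

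### A. Phase equations

We start the clock after the transient in (c). Let $\varphi_t$ be the flow of $F$ and $\Theta(x,\omega)$ the asymptotic phase [15]. We use the standard properties of an exponentially stable cycle: $\Theta$ is smooth, and
$$Q_t(x)=\varphi_t(x)-\gamma(\Theta(x,\omega)+\omega t,\omega)$$
and its $x$-derivative are $O(e^{-ct})$ uniformly on $\mathcal B$. For phase oscillators, $Q_t=0$.

Integrating $\frac d{ds}Q_{t-s}(x_j(s))=DQ_{t-s}\,Gh(s)$ over $[0,t]$ gives
$$|x_j-\gamma(\theta_j,\omega_j)|\le C\rho(t),\qquad\rho(t)=e^{-ct}+\int_0^te^{-c(t-s)}|h(s)|\,ds.$$

Let $\Gamma(\theta,\omega)$ be the value of $\nabla_x\Theta\,G$ on the cycle, and let $f_j(\theta)$ be the first component of $f(\gamma(\theta,\omega_j))$. Put $Y=N^{-1}\sum_jf_j(\theta_j)$ and $\mathcal E=C(|h|^2+\rho^2)$. Replacing $x_j$ by $\gamma(\theta_j,\omega_j)$ changes $\dot\theta_j$ by $O(\rho|h|)$ and the mean field by $O(\rho)$. So, for large $C$,
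$$|\dot\theta_j-\omega_j-\Gamma(\theta_j,\omega_j)\cdot h|\le\mathcal E,\qquad|h|^2\le\mathcal E,\qquad Y^2\le\mathcal E.\tag{6}$$
Young's convolution inequality gives
$$\langle\mathcal E\rangle\le C(R+P).\tag{7}$$

Consider a time window, shifted to $[0,T]$, on which
$$E=\int_0^T\mathcal E\,dt\le1.$$
Let $\bar\Gamma(\omega)$ be the mean of $\Gamma$ over $\theta$, and define
$$H(t)=\int_0^th\,ds,\qquad\psi_j=\omega_jt+\bar\Gamma(\omega_j)\cdot H,\qquad\phi_j=\theta_j-\psi_j,\qquad A=M\Big(1+\frac TN\Big).$$
We write $\|\cdot\|$ for the norm in $L^2(0,T)$, and $\|v\|_N^2=N^{-1}\sum_j|v_j|^2$ for vectors.

**Lemma 4.** *For every integer $k\ne0$, interval $I\subset[0,T]$, function $g\in L^2(I)$, and vector $v\in\mathbb C^N$,*
$$\Big\|\int_Ig\,e^{ik\psi_j}dt\Big\|_N^2\le C|k|\min(A,|I|)\int_I|g|^2dt,\tag{8}$$
$$\int_I\Big|\frac1N\sum_jv_je^{ik\psi_j}\Big|^2dt\le C|k|\min(A,|I|)\,\|v\|_N^2.\tag{9}$$

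For $H=0$ this is the classical large sieve. Appendix B extends Gallagher's proof [12] to the modulated phases $\psi_j$.

### B. The nonlinear response

We compare $Y$ with
$$Y^0(t)=\frac1N\sum_jf_j\big(\theta_j(0)+\psi_j(t)\big).$$

**Lemma 5.** *On every window with $E\le1$, we have $\|Y-Y^0\|\le CA\ln^2N\,\sqrt E$.*

*Proof.* We use a Rademacher–Menshov decomposition, with intervals adapted to the forcing as in the work of Christ and Kiselev [13].

Put $\mu(I)=\int_I(\mathcal E+E/T)\,dt$. Starting from $[0,T]$, repeatedly split each interval $J$ into a left part $J^-$ and a right part $J^+$ of equal $\mu$-measure. An interval of generation $n\ge0$ has measure $2^{1-n}E$ and length at most $2^{1-n}T$. Since $T\le NA$,
$$\min(A,|J|)\le A_n:=A\min(1,2^{1-n}N),\qquad\Sigma:=\sum_{n\ge0}\sqrt{A_n}\le C\sqrt A\,\ln N.\tag{10}$$

Below, $I$ and $J$ range over these intervals, and $\Delta_J$ denotes the increment over $J$. If $y$ is continuous and $t\in I=[s,s')$, then
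$$y(t)=y(s)+\sum_{J\subseteq I}(\Delta_{J^-}y)\,\mathbf 1_{J^+}(t).\tag{11}$$
Indeed, the sum through generation $n$ gives $y$ at the left end of the interval of generation $n+1$ containing $t$. The convergence is therefore uniform.

*Step 1: phase increments.* Define
$$D_j(I)=\min(1,|\Delta_I\phi_j|),\qquad s_j(I)=\sum_{k\ne0}|k|^{-3}\Big|\int_Ih\,e^{ik\psi_j}dt\Big|.$$
Then $|\Delta_Ie^{ik\phi_j}|\le2|k|D_j(I)$. By (8), intervals of generation $n$ satisfy $\|s(I)\|_N\le C\sqrt{A_n\mu(I)}$.

By (6), $\dot\phi_j$ differs by at most $\mathcal E$ from
$$\sum_{k\ne0}\hat\Gamma_k(\omega_j)\cdot h\;e^{ik\psi_j}e^{ik\phi_j},\qquad|\hat\Gamma_k|\le Ck^{-4},$$
where $\hat\Gamma_k$ are the Fourier coefficients of $\Gamma$. Integrating over $I$ and applying (11) to $e^{ik\phi_j}$ yields
$$|\Delta_I\phi_j|\le\mu(I)+Cs_j(I)+C\sum_{J\subseteq I}D_j(J^-)\,s_j(J^+).$$

For nonnegative numbers, $\min(1,x+y+z)^2\le3(x+y^2+z)$. This is where the strongly forced units are handled: their increments saturate, so the last term need not be squared. Averaging over $j$ and using the Cauchy–Schwarz inequality, we get
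$$\|D(I)\|_N^2\le CA\mu(I)+C\sum_{J\subseteq I}\|D(J^-)\|_N\,\|s(J^+)\|_N.\tag{12}$$

Let $B=\sup_I\|D(I)\|_N^2/\mu(I)$. It is finite, because $|\Delta_I\phi_j|\le\mu(I)+C\sqrt{T\mu(I)}$. Generation $n$ contributes at most $C\sqrt{BA_n}\,\mu(I)$ to the sum in (12). Hence $B\le CA+C\Sigma\sqrt B$, and (10) gives
$$B\le CA\ln^2N.\tag{13}$$

*Step 2: the mean field.* The Fourier coefficients of $f_j$ obey $|\hat f_{jk}|\le C(1+|k|)^{-4}$. By (11),
$$Y-Y^0=\sum_{k\ne0}\sum_J\mathbf 1_{J^+}(t)\,\frac1N\sum_j\hat f_{jk}\,(\Delta_{J^-}e^{ik\phi_j})\,e^{ik\psi_j(t)}.$$
Fix $k$ and a generation $n$. The intervals $J^+$ are then disjoint, so (9) bounds the squared norm of this part of the sum by
$$C|k|^{-5}A_n\sum_J\|D(J^-)\|_N^2\le C|k|^{-5}A_nBE.$$
Summing the norms over $k$ and $n$ gives $\|Y-Y^0\|\le C\Sigma\sqrt{BE}$. Now apply (10) and (13). ∎

### C. The lower bound

We bound $Y^0$ from below by a window argument of Ingham's type [16]. Take $T=C_1\sqrt M\,N$, where $C_1\ge1$ will be fixed shortly, and suppose that $E\le1$. Write
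$$Y^0=\frac1N\sum_{l,k}c_{lk}e^{ik\psi_l},\qquad|c_{lk}|\le C(1+|k|)^{-4}.$$
By (a), $|c_{l1}|\ge c_0>0$. Our test function is
$$g(t)=\frac{\chi(t)}N\sum_{j\text{ isolated}}\frac{\bar c_{j1}}{|c_{j1}|}\,e^{-i\psi_j(t)},\qquad\chi(t)=\sin^2\frac{\pi t}T.$$
By (9), $\|g\|\le C\sqrt A$. With $\Lambda_{jlk}[q]=\int_0^Tq\,e^{i(k\psi_l-\psi_j)}dt$, we have
$$N^2\int_0^TgY^0dt=\sum_{j\text{ isolated}}\ \sum_{l,k}\frac{\bar c_{j1}}{|c_{j1}|}\,c_{lk}\,\Lambda_{jlk}[\chi].\tag{14}$$
The terms with $(l,k)=(j,1)$ contribute at least $c_0NT/4$.

In each remaining term, the phase has derivative $\nu+\alpha\cdot h$, where
$$\nu=k\omega_l-\omega_j,\qquad\alpha=k\bar\Gamma(\omega_l)-\bar\Gamma(\omega_j).$$
For $k=1$, isolation gives $|\nu|\ge\delta$, and smoothness of $\bar\Gamma$ gives $|\alpha|\le C|\nu|$. For $k\ne1$, the condition $\omega_+<2\omega_-$ gives $|\nu|\ge c(1+|k|)$, so again $|\alpha|\le C|\nu|$.

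If $q$ vanishes at $0$ and $T$, integration by parts therefore yields
$$|\Lambda[q]|\le|\nu|^{-1}|\Lambda[q']|+C|\Lambda[hq]|.$$
Using this for $q=\chi$ and $q=\chi'$, we obtain
$$|\Lambda_{jlk}[\chi]|\le\frac C{T\nu^2}+C|\Lambda_{jlk}[h\chi]|+C|\Lambda_{jlk}[Nh\chi']|.\tag{15}$$

For isolated $j$, assumption (b) gives $\sum_{l\ne j}(\omega_l-\omega_j)^{-2}\le CM\delta^{-2}$. The first term in (15) thus contributes at most $CMN^3/T=CNT/C_1^2$ to (14). We fix $C_1$ so that this is at most $c_0NT/8$.

For the other two terms, fix $(l,k)$ and apply (8) to the phases $-\psi_j$, including the factor $e^{ik\psi_l}$ in the integrated function. Since $N|\chi'|\le\pi$, the sum over $j$ is at most $CN\sqrt{AE}$. These terms contribute at most $CN^2\sqrt{AE}$ in total.

Dividing (14) by $N^2$, and using $\|g\|\le C\sqrt A$ and $A\le CM^{3/2}$, we find
$$\|Y^0\|\ge\frac{cT}{N\sqrt A}-C\sqrt E\ge cM^{-1/4}-C\sqrt E.$$
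On the other hand, (6) and Lemma 5 give $\|Y^0\|\le CM^{3/2}\ln^2N\,\sqrt E$. Therefore
$$E\ge cM^{-7/2}\ln^{-4}N.$$
After decreasing $c$, this also holds when $E>1$, and hence on every window of length $T$. Summing over consecutive windows and using (7) proves (3).

To prove (4), cut the time axis into windows, ending each one when its length reaches $N$ or its value of $E$ reaches one. At most $1+t/N+\int_0^t\mathcal E$ windows are needed to cover $[0,t]$, and each has $A\le2M$. The proof of Lemma 5 used only the decay of $\hat f_{jk}$, so it also applies to $f_j=e^{ik\theta}$. Together with (9), it gives $\|Z_k\|\le C_kM\ln^2N$ on each window. Summing the squares and using (7) completes the proof of Theorem 2. ∎

## V. Applying the bounds to ensembles of coupled oscillators

### A. Kuramoto oscillators

Consider the unperturbed Eq. (2), with any fixed $K>0$ and any initial state. Let $R_{\min}$ be the infimum of $R$ over stimulations with $P=0$. For equidistant frequencies filling $[\omega_-,\omega_+]$, Theorems 1 and 2 give
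$$\frac c{N\ln^4N}\le R_{\min}\le\frac1N.\tag{16}$$
By (4), the motion reached in Theorem 1(i) has $\langle|Z_k|^2\rangle\le C_kN^{-1}\ln^4N$ for every $k\ne0$. Thus the higher order parameters are suppressed as well.

Now let the frequencies be independent, with a bounded density on $[\omega_-,\omega_+]$. Each fails to be isolated with probability $O(\kappa)$, so Markov's inequality gives the second part of (b) with probability $1-O(\kappa)$. A fixed interval of length $2\delta$ contains $M$ or more frequencies with probability at most $C^M/M!$. A union bound over $O(N/\kappa)$ such intervals gives the first part, with $M=\lceil\ln N\rceil$ and probability $1-o(1)$. Hence (16) holds with $\ln^8N$ in place of $\ln^4N$, with probability $1-O(\kappa)-o(1)$.

The constant one in the upper bound cannot be lowered uniformly in $K$. To see this, average $\frac d{dt}\sin(\theta_j-\theta_l)$ over time. When $P=0$, the long-time means of $\cos(\theta_j-\theta_l)$ are at most $2K/|\omega_j-\omega_l|$ in modulus. Thus $R_{\min}\to1/N$ as $K\to0$.

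### B. Stuart–Landau oscillators

The first example of Ref. [1] is
$$\dot z_j=(a+i\omega_j-|z_j|^2)z_j+KZ+e^{i\beta}u,\qquad Z=\frac1N\sum_jz_j.\tag{17}$$
For frequencies as in (a) and (b), Theorem 2 applies at any $K$, provided the amplitudes stay in a fixed compact subset of $(0,\infty)$. When $K/a$ is small, its power of $N$ is again optimal.

**Theorem 3.** *Let $0<K\le a/400$ and $u=0$. For every $N$ and all frequencies, Eq. (17) has a solution with $\sqrt a/2\le|z_j|\le2\sqrt a$ for all $t\ge0$ and $R\le2a/N$.*

The frequency spread may be arbitrarily small compared with $K$, so this includes ensembles far above the synchronization threshold.

*Proof.* Rescale to $a=1$, and put $r_j=|z_j|$. The compact region where all $r_j\in[1/2,2]$ is forward invariant. Consider solutions starting on the torus $r_j=1$. Since
$$\dot r_j=-r_j(1+r_j)(r_j-1)+K\operatorname{Re}(Z\bar z_j/r_j)$$
and $r_j(1+r_j)\ge3/4$, the quantity $\rho=\max_j|r_j-1|$ satisfies $\|\rho\|\le\frac43K\|Z\|$ in $L^2(0,T)$.

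Write $z_j=e^{s_j+i\theta_j}$, and define real matrices $U,V$ by
$$W_{jl}=U_{jl}+iV_{jl}=\frac{z_l}{Nz_j}-\delta_{jl}\frac Z{z_j}.$$
The operator and Hilbert–Schmidt norms obey
$$\|W\|_{\rm op}\le8,\qquad\|W\|_{\rm HS}^2\le32+8N|Z|^2.$$
With $D=2\operatorname{diag}(r_j^2)\ge1/2$, the variational equations are
$$\delta\dot s=-D\,\delta s+K(U\delta s-V\delta\theta),\qquad\delta\dot\theta=K(V\delta s+U\delta\theta).$$
Variations tangent to the initial torus therefore satisfy $\delta s=Q\,\delta\theta$, where
$$\dot Q=-DQ+K(UQ-V-QU-QVQ),\qquad Q(0)=0.$$

As long as $\|Q\|_{\rm op}\le1$, variation of constants gives, in either matrix norm,
$$\|Q(t)\|_*\le4K\int_0^te^{-(t-s)/2}\|W(s)\|_*\,ds.$$
Hence $\|Q\|_{\rm op}\le64K<1$ for all time. The Hilbert–Schmidt version and Young's inequality then give
$$\int_0^T|\operatorname{tr}VQ|\,dt\le8K\int_0^T\|W\|_{\rm HS}^2dt\le256KT+64KN\|Z\|^2.$$
Since $|z_j^{-1}-\bar z_j|\le3\rho$, we also have $\operatorname{tr}U\le1-N|Z|^2+3N|Z|\rho$. The Jacobian $J$ of the map $\theta(0)\mapsto\theta(T)$ thus satisfies
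$$\frac{\ln J}K=\int_0^T\operatorname{tr}(U+VQ)\,dt\le(1+256K)T-(1-68K)N\|Z\|^2.$$

This map is homotopic to the identity, so $J$ has mean one over the torus. At a point where $J\ge1$, we obtain $\|Z\|^2\le1.64\,T/(0.83\,N)\le2T/N$. Lemma 1, applied to the time-one map of the invariant region with $q=\int_0^1|Z|^2dt-2/N$, finishes the proof. ∎

## VI. Conclusion

The finite-size level plays two roles in the scheme of Ref. [1]. As a floor for the stimulation, it can be removed completely in deterministic Kuramoto ensembles with distinct positive frequencies. As a floor for the mean field under vanishing stimulation, it holds up to logarithms for every controller, under assumptions (a)–(c).

Theorem 1 is an existence result. Its target motion is not explicit, we have not estimated the tolerance $\eta$, and the initial steering may use strong pulses. It therefore lacks the gradual onset sought in Ref. [1]. For Stuart–Landau ensembles we have proved that a target exists when $K\le a/400$, but have not constructed a feedback that reaches it. Whether the logarithms in (3) can be removed remains open.

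## Appendix A: Steering and observing the ensemble

We prove Lemma 3. The limits of strong pulses are a standard device of geometric control [17]. For uncoupled ensembles, the Vandermonde argument below appears in Ref. [18].

*Removing the coupling.* Let $\mathcal S$ be a closed set that is forward invariant under all piecewise constant inputs. We claim that it is invariant under the free rotation $\dot\vartheta=\Omega:=(\omega_1,\dots,\omega_N)$.

Put $y_j=\tan(\vartheta_j/2)\in\mathbb R\cup\{\infty\}$. The flow of $\mathcal G$ consists of the dilations $y\mapsto\lambda y$ with $\lambda>0$. These are limits of short strong pulses, so they preserve $\mathcal S$.

Dilate by a small $\lambda$, wait for a time $\lambda s$ with $u=0$, and dilate by $1/\lambda$. During the wait, all phases are within $O(\lambda)$ of $0$ or $\pi$. The coupling is then $O(\lambda)$, and $\vartheta_j$ advances by $\lambda s\omega_j+O(\lambda^2)$. As $\lambda\to0$, the composite map converges pointwise to
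$$y_j\mapsto y_j+\omega_js/2,$$
with $\infty$ fixed. This is the flow of $\dot\vartheta_j=\omega_j(1+\cos\vartheta_j)/2$.

Exchanging the roles of $0$ and $\pi$ gives the flow of $\dot\vartheta_j=\omega_j(1-\cos\vartheta_j)/2$. The two fields add up to $\Omega$, so the Trotter formula proves forward invariance under free rotation. Backward invariance follows because a linear flow on the torus is recurrent. The same argument applies to two ensembles with different parameters and a common input.

*Steering.* The closure of a reachable set is such a set $\mathcal S$. Up to sign, the components of $\operatorname{ad}_\Omega^k\mathcal G$ are $\omega_j^k\sin\vartheta_j$ for even $k$ and $\omega_j^k\cos\vartheta_j$ for odd $k$. Since the $\omega_j^2$ are distinct and positive, the fields with $k<2N$ span all $\sin\vartheta_j\,\partial_j$ and $\cos\vartheta_j\,\partial_j$, and hence every tangent space. By the Chow–Rashevskii theorem, the flows of $\Omega$ and $\mathcal G$ act transitively. This proves part (i).

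*Distinguishing the data.* Fix $(p,\beta)$ and $(p',\beta')$. The pairs of states that give equal outputs for all piecewise constant inputs form a closed invariant set. Applying free rotation to such a pair gives
$$b+\frac1N\sum_j\cos(\omega_jt+\theta_j)=b'+\frac1N\sum_j\cos(\omega_j't+\theta_j')\qquad\text{for all }t.$$
Hence $b=b'$, $\omega_j=\omega_j'$, and $\theta_j=\theta_j'$. The last equality persists along all controlled trajectories. By part (i), the two right-hand sides of Eq. (2) then agree on a dense set of phases, for all $u$. Thus $K=K'$ and $\beta=\beta'$ modulo $2\pi$.

*Distinguishing adjoint states.* Following Sontag's argument [20], adjoin to Eq. (5) the equation
$$\dot\zeta=-(D\mathcal F+uD\mathcal G)^{\mathsf T}\zeta,$$
with output $\zeta\cdot\mathcal G(\vartheta)$. The linearization is controllable exactly when this output is not identically zero for any $\zeta(0)\ne0$.

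Let $\mathcal L$ be the span of $\mathcal G$ and its iterated brackets with $\mathcal F$ and $\mathcal G$. It is a Lie algebra, and we claim that it spans the tangent space at $\vartheta=0$. In the coordinates $y$, the operator $\operatorname{ad}_{\mathcal G}$ multiplies a homogeneous field of degree $k$ by $1-k$. The coupling is odd in $y$, whereas $\Omega$ has components $\omega_j(1+y_j^2)/2$.

Choose a polynomial $q$ with $q(1-k)=1$ for $k=0,2$ and $q(1-k)=0$ for the other $k$ in $\{0,\dots,2N\}$. Since $q(0)=0$, the field
$$q(\operatorname{ad}_{\mathcal G})\mathcal F=\Omega+O(|y|^{2N+1})$$
belongs to $\mathcal L$. Its first $2N-1$ iterated brackets with $\mathcal G$ agree at zero with those of $\Omega$. This proves the claim, and $\mathcal L$ then has full rank near zero as well.

Suppose that $\zeta(0)\ne0$ gives zero output for all piecewise constant inputs. For any field $V$,
$$\frac d{dt}(\zeta\cdot V)=\zeta\cdot[\mathcal F+u\mathcal G,V].$$
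By induction, $\zeta$ annihilates $\mathcal L$ at every reachable state. Steering $\vartheta$ close to zero forces $\zeta=0$, which is impossible for a nonzero solution of a linear equation. So every $\zeta(0)\ne0$ is distinguished from $\zeta(0)=0$ by some input.

*One input for all data.* We use Sussmann's theorem [19]: for a real-analytic control system with analytic output and globally defined solutions, a residual set of inputs in $C^\infty[0,1]$ distinguishes every pair of initial states that some input distinguishes. Apply it to the two systems above, treating the parameters as constant state variables. The intersection of the two residual sets is dense, so it contains arbitrarily small inputs. This proves part (ii). ∎

## Appendix B: The large sieve for modulated phases

We prove Lemma 4. Inequality (9) is the dual of (8), and the bound with $|I|$ follows from the Cauchy–Schwarz inequality. It remains to prove (8) with $A$.

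Extend $\bar\Gamma$ to a smooth compactly supported function on $\mathbb R$. Fix a smooth compactly supported $\chi_0\ge0$ equal to one on $[\omega_-,\omega_++1]$. Extend $g$ by zero outside $I$, and put
$$S_g(\omega)=\int_0^Tg(t)\,e^{ik(\omega t+\bar\Gamma(\omega)\cdot H(t))}dt.$$
The quadratic form $\int\chi_0|S_g|^2d\omega$ has the kernel
$$\int\chi_0(\omega)\,e^{ik(t-s)(\omega+\bar\Gamma(\omega)\cdot v)}d\omega,\qquad v=\frac{H(t)-H(s)}{t-s}.$$

Since $E\le1$, we have $|v|\le|t-s|^{-1/2}$. For $|t-s|\ge C$, the function $\omega+\bar\Gamma(\omega)\cdot v$ therefore has derivative at least $1/2$ and bounded higher derivatives. Two integrations by parts bound the kernel by $C(1+|t-s|)^{-2}$. Schur's test gives
$$\int\chi_0|S_g|^2d\omega\le C\|g\|^2.$$
Since $S_g'=ik(S_{tg}+\bar\Gamma'\cdot S_{Hg})$ and $|H|\le\sqrt T$, it also gives
$$\int\chi_0|S_g'|^2d\omega\le Ck^2(1+T)^2\|g\|^2.$$

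Finally,
$$|S_g(\omega_j)|^2\le\int_{\omega_j}^{\omega_j+\delta}\big(\delta^{-1}|S_g|^2+2|S_g||S_g'|\big)\,d\omega.$$
By (b), each point lies in at most $M$ of these intervals. Hence
$$\sum_j|S_g(\omega_j)|^2\le CM\big(N+|k|(1+T)\big)\|g\|^2,$$
and division by $N$ proves (8). ∎
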